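\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Qeff}{\mathcal Q_{\mathrm{eff}}}
\newcommand{\reff}{r_{\mathrm{eff}}}

\title{A Short Convergence Proof for the\\
Controlled Block Proximal Linearized Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit Yang's convergence theorem for the Controlled Block
Proximal Linearized (CBPL) method and give a short, self-contained proof of all
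its conclusions under the same hypotheses. The proof rests on two observations.
Each nonsmooth block function, although only lower semicontinuous, is Lipschitz
on the closure of its iterates. From some index on, the iterates are the centers
of nested balls whose radii tend to zero. Together these facts replace the
uniformized Kurdyka--\L{}ojasiewicz inequality, the upper-limit argument at
cluster points and the separate total-variation estimates. Under scale
orthogonality, we also bound the error of the original objective by a multiple
of the controlled gap. This turns the known best-iterate $o(k^{-1})$ bound into
a last-iterate bound, removes its homogeneity assumption, and gives the optimal
exponent in the sublinear rate.
\end{abstract}

\noindent\textbf{Key words.} nonconvex and nonsmooth optimization, block
proximal linearization, Kurdyka--\L{}ojasiewicz property, finite length

\smallskip
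\noindent\textbf{AMS subject classifications.} 90C26, 90C30, 49J52

\section{Introduction}
The subject of this paper is the multiblock problem
\begin{equation}
 \min_{x=(x_1,\ldots,x_N)} J(x)=H(x)+\sum_{i=1}^N F_i(x_i),
 \label{eq:problem}
\end{equation}
in which $x_i\in\R^{n_i}$, the coupling $H$ is smooth, and the functions $F_i$
are proper and lower semicontinuous. The objective need not be coercive. Sparse
nonnegative matrix and tensor factorizations are typical instances, because
their factors can be rescaled without changing the loss.

Proximal alternating linearized minimization \cite{BST} and related block
methods \cite{XY} converge under the Kurdyka--\L{}ojasiewicz (KL) property once
their iterates are known to be bounded. Yang \cite{Yang} introduced the
Controlled Block Proximal Linearized (CBPL) method, which secures boundedness by
adding a control potential $C$ to $H$. The main theorem of that paper
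\cite[Property~1, proved in Theorems~1--10]{Yang} states that the iterates have
finite length, that $J$ and every $F_i$ have finite total variation along them,
and that the limit is an effective critical point of $J$.

Proofs of such theorems descend from Attouch and Bolte \cite{AB}. They use a
scalar inequality between consecutive step lengths, valid where the KL
inequality holds, and they must show that it applies to all late iterates. Bolte
et al.~\cite{BST} show that the sequence approaches its cluster set and
uniformize the KL property over that set. This route is followed in \cite{Yang}
and in the later work \cite{Yang2}. Attouch et al.~\cite[Section~2.3]{ABS} work
at one cluster point. Starting from an explicit smallness condition, they prove
by simultaneous induction that the iterates stay near this point and that the
partial sums of the step lengths obey a bound; see \cite{FGP,DDK} for later uses
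of this approach. Both routes then deduce convergence from the Cauchy criterion.

However, neither route accounts for the values of the nonsmooth terms. Each
needs a preliminary upper-limit argument to identify the objective value at a
cluster point. The analysis in \cite{Yang} adds one argument for the variation
of $J$, another for the positive and negative variations of the $F_i$, and a
third, restricted to homogeneous controls, for summability of the errors in $J$.

To shorten the proof, we establish Lipschitz continuity along the iterates
before taking any limit. The statements about values and variations then follow
from statements about distances. We also read the scalar inequality as an
inclusion between two balls. This inclusion propagates by itself and gives
localization, convergence and finite length at once.

\subsection{Contributions}
The paper makes three contributions.

(1) We prove in a few lines that each $F_i$ is Lipschitz on the closure of its
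iterates (Theorem~\ref{thm:lip}). This one fact does the work of the three value
arguments in \cite[Theorems~4, 7 and~8]{Yang}, and it gives rates for each $F_i$
as well.

(2) We obtain finite length and convergence from nested balls
(Theorem~\ref{thm:balls}). In contrast to \cite{BST,Yang}, no uniformized KL
property or distance to the cluster set is used. In contrast to \cite{ABS}, no
partial-sum estimate is carried through an induction, and no separate Cauchy
argument is needed.

(3) Under scale orthogonality, we show that the error in $J$ is at most a
constant times the gap in $J+C$ (Theorem~\ref{thm:gap}). Hence it is summable
and $o(k^{-1})$ for every admissible control, whereas
\cite[Theorem~12]{Yang} gives summability and a best-iterate bound for
homogeneous controls. For a desingularizing exponent $\theta<1/2$, the rate
improves from $O(k^{-2\theta/(1-2\theta)})$ to the optimal
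$O(k^{-1/(1-2\theta)})$.

Several ingredients are not ours. The decrease and subgradient estimates are
those of \cite{BST,Yang}. The scalar inequality comes from \cite{AB,ABS}, and
Theorem~\ref{thm:balls} is a geometric form of the one-point argument in
\cite{ABS}; its radius occurs as a tail bound in \cite{FGP,Yang}. Ordering
point--radius pairs by inclusion is the device behind Caristi's theorem
\cite{Caristi} and formal balls \cite{EH}. Theorem~\ref{thm:lip} is related to
the fact that a function agrees with its proximal hull at proximal points
\cite[Chapter~1]{RW}. The use of concavity to sum the gaps, and the transfer of
criticality in Section~\ref{sec:critical}, are due to Yang. The construction of
controls for particular factorization models \cite[Section~5]{Yang} is an
application of the theorem, and we do not revisit it.

\section{Notation and preliminaries}
This section collects the definitions and the three elementary facts that the
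proof uses. All spaces are Euclidean, $\|x\|^2=\sum_i\|x_i\|^2$, and $\nabla_i$
is the gradient with respect to block $i$. The total variation of a real
sequence $(a_k)$ is $\sum_k|a_{k+1}-a_k|$.

\subsection{Preliminaries for nonconvex analysis}
Let $\Phi$ be a proper lower semicontinuous function.

\begin{definition}\label{def:sub}
For $x\in\dom\Phi$, we write $p\in\widehat\partial\Phi(x)$ if
$\Phi(u)\geq\Phi(x)+\langle p,u-x\rangle+o(\|u-x\|)$ as $u\to x$. We write
$p\in\partial\Phi(x)$ if there are $y^j\to x$ and
$p^j\in\widehat\partial\Phi(y^j)$ with $\Phi(y^j)\to\Phi(x)$ and $p^j\to p$.
In particular, $\widehat\partial\Phi(x)\subseteq\partial\Phi(x)$.
\end{definition}

\begin{definition}\label{def:KL}
We call $\Phi$ a KL function if each $\bar x$ with
$\partial\Phi(\bar x)\neq\varnothing$ admits a neighborhood $V$, a number
$\eta>0$ and a desingularizing function $\varphi$ such that
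\[
 \varphi'(\Phi(x)-\Phi(\bar x))\,\dist(0,\partial\Phi(x))\geq1
 \quad\text{if }x\in V\text{ and }0<\Phi(x)-\Phi(\bar x)<\eta .
\]
Here $\varphi$ is continuous and concave on $[0,\eta)$, vanishes at $0$, and has
a positive continuous derivative on $(0,\eta)$.
\end{definition}

\begin{proposition}\label{prop:facts}
(i) If $J(x)$ is finite and $C$ is continuously differentiable near $x$, then
$\partial(J+C)(x)=\partial J(x)+\nabla C(x)$.

(ii) A locally Lipschitz map on an open set is Lipschitz on each compact subset.

(iii) If $a_k\geq0$ and $\sum_ka_k<\infty$, then
$\min_{1\leq j\leq k}a_j=o(k^{-1})$.
\end{proposition}
\begin{proof}
Part (i) is the smooth sum rule \cite[Exercise~8.8]{RW}. If (ii) failed, some
pairs $y^j,z^j$ in the compact set would have difference quotients tending to
infinity. The map is bounded there, so $y^j-z^j\to0$, and it could not be
Lipschitz near a cluster point of $(y^j)$. For (iii), note that
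$k\min_{1\leq j\leq k}a_j\leq2\sum_{j>k/2}a_j$.
\end{proof}

\subsection{Effective criticality}
The next notion is from \cite{Yang}. It tests stationarity on a prescribed set
$\Qeff(x)$ of comparison directions.

\begin{definition}
A point $x$ is an effective critical point of $J$ if some $p\in\partial J(x)$ is
orthogonal to all of $\Qeff(x)$. With the convention $\sup\varnothing=0$, the
effective residual is
\[
 \reff(x)=\inf_{p\in\partial J(x)}\
 \sup_{w\in\Qeff(x),\ \|w\|=1}|\langle p,w\rangle| .
\]
\end{definition}

\section{Problem formulation and the CBPL method}
This section recalls the setting of \cite{Yang} for Eq.~(\ref{eq:problem}).

\begin{assumption}\label{ass}
The functions $F_i:\R^{n_i}\to(-\infty,+\infty]$ are proper and lower
semicontinuous, $H$ is real valued with a gradient that is Lipschitz on bounded
sets, and $\inf J>-\infty$.
\end{assumption}

Given a control potential $C$, put $f=H+C$ and $\Phi=J+C$. Sweep $k\geq0$ moves
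from $x^k=x^{k,0}$ to $x^{k+1}=x^{k,N}$ through the intermediate iterates
\[
 x^{k,i}=(x_1^{k+1},\ldots,x_i^{k+1},x_{i+1}^k,\ldots,x_N^k).
\]
With $g_i^k=\nabla_if(x^{k,i-1})$ and step size $1/c_i^k$, the CBPL update is
\begin{equation}
 x_i^{k+1}\in\argmin_{u_i}\Big\{F_i(u_i)+\langle g_i^k,u_i-x_i^k\rangle
 +\frac{c_i^k}{2}\|u_i-x_i^k\|^2\Big\},\qquad i=1,\ldots,N.
 \label{eq:update}
\end{equation}
We write $\Delta_i^k=x_i^{k+1}-x_i^k$ and $d_k=\|x^{k+1}-x^k\|$. Four conditions
are imposed.

\begin{itemize}
\item[(C1)] The control $C$ is lower semicontinuous and bounded below. Its
domain $U$ is open, $C$ is continuously differentiable and $\nabla f$ is locally
Lipschitz on $U$, and $x^0\in\dom J\cap U$.
\item[(C2)] The function $\Phi$ is a KL function, and its finite sublevel sets
are compact subsets of $U$.
\item[(C3)] There is $\delta>0$ with the following property. At
$x^{k,i-1}\in\dom J\cap U$, the method selects $c_i^k\geq2\delta$ and a
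minimizer in Eq.~(\ref{eq:update}) such that $x^{k,i}\in U$ and
\begin{equation}
 f(x^{k,i})-f(x^{k,i-1})\leq\langle g_i^k,\Delta_i^k\rangle
 +\frac{c_i^k-\delta}{2}\|\Delta_i^k\|^2 .
 \label{eq:test}
\end{equation}
Near each point of $\dom J\cap U$, the selected coefficients are bounded
uniformly in $k$.
\item[(C4)] If $x$ is an intermediate iterate or a cluster point, then
$\Qeff(x)$ lies in a linear space $\mathcal H_0(x)$ with
$\nabla C(x)\in\mathcal H_0(x)^\perp$.
\end{itemize}
In \cite{Yang}, (C4) also prescribes how $\Qeff(x)$ arises from the model. Our
proof works for any choice. For the conclusions on full criticality only, one
also assumes \emph{scale orthogonality}: there are linear spaces $\mathcal S(x)$
such that
\begin{equation}
 \partial J(x)\subseteq\mathcal S(x)^\perp,\qquad
 \nabla C(x)\in\mathcal S(x)\qquad\text{whenever }\Phi(x)\leq\Phi(x^0).
 \label{eq:orth}
\end{equation}

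\section{Convergence analysis}
We first state the theorem in full, prove it in
Sections~\ref{sec:descent}--\ref{sec:critical}, and then derive the rates.
Assumption~\ref{ass} and (C1)--(C4) are in force throughout, and
$K=\{x:\Phi(x)\leq\Phi(x^0)\}$.

\begin{property}[{Convergence of CBPL \cite[Property~1]{Yang}}]\label{main}
Every sequence generated by Eq.~(\ref{eq:update}) satisfies the following.

(i) For some $\rho>0$, $\rho d_k^2\leq\Phi(x^k)-\Phi(x^{k+1})$ for all $k$, and
$\Phi(x^k)$ decreases to a finite limit $\ell$.

(ii) All $x^{k,i}$ lie in the compact set $K\subset U$, and
$2\delta\leq c_i^k\leq\bar c$ for a constant $\bar c$.

(iii) There are $\rho_b>0$ and $p^{k+1}\in\partial\Phi(x^{k+1})$ with
$\|p^{k+1}\|\leq\rho_bd_k\to0$. The set $\Omega$ of cluster points is nonempty
and compact, and each $\bar x\in\Omega$ has $\Phi(\bar x)=\ell$ and
$0\in\partial\Phi(\bar x)$.

(iv) The length $\sum_kd_k$ is finite, and $x^k$ converges to some $x^*\in K$.
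The gaps $r_k=\Phi(x^k)-\ell$ are summable, and $r_k=o(k^{-1})$.

(v) The sequences $J(x^k)$ and $F_i(x_i^k)$ have finite total variation and
converge to $J(x^*)$ and $F_i(x_i^*)$, respectively.

(vi) The sum $\sum_{k\geq1}\reff(x^k)$ is finite, and $-\nabla C(x^*)$ is an
element of $\partial J(x^*)$ orthogonal to $\Qeff(x^*)$. Under
Eq.~(\ref{eq:orth}), also $\sum_{k\geq1}\dist(0,\partial J(x^k))<\infty$ and
$0\in\partial J(x^*)$.
\end{property}

\subsection{Sufficient decrease and boundedness}\label{sec:descent}
The first two parts come from the usual comparison with the previous block.

\begin{theorem}[Decrease and uniform parameters]\label{thm:descent}
Property~\ref{main}(i)--(ii) holds with $\rho=\delta/2$.
\end{theorem}
\begin{proof}
Compare the minimizer in Eq.~(\ref{eq:update}) with $u_i=x_i^k$ and add
Eq.~(\ref{eq:test}). This gives
\[
 \Phi(x^{k,i})+\rho\|\Delta_i^k\|^2\leq\Phi(x^{k,i-1}).
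\]
Hence the iterates never leave $K\subseteq\dom J\cap U$. Summing over $i$ proves
(i), because $\Phi$ is bounded below. Finitely many of the neighborhoods in (C3)
cover $K$, which gives $\bar c$.
\end{proof}

\subsection{Lipschitz continuity along the iterates}
Put $v_i^{k+1}=-g_i^k-c_i^k\Delta_i^k$. When its quadratic part is expanded
about $x_i^{k+1}$, Eq.~(\ref{eq:update}) says exactly that
\begin{equation}
 F_i(u_i)\geq F_i(x_i^{k+1})+\langle v_i^{k+1},u_i-x_i^{k+1}\rangle
 -\frac{c_i^k}{2}\|u_i-x_i^{k+1}\|^2\qquad\text{for all }u_i .
 \label{eq:minorant}
\end{equation}
This bound is one-sided. Since it holds at every iterate, it can be applied in
both directions.

\begin{theorem}[Lipschitz continuity]\label{thm:lip}
Each $F_i$ is finite and Lipschitz on the closure $\Gamma_i$ of
$\{x_i^k:k\geq1\}$. Consequently, $J$ and $\Phi$ are Lipschitz on
$\Gamma=K\cap\prod_i\Gamma_i$, a set that contains $\Omega$ and every $x^{k,i}$
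with $k\geq1$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:descent}, the set $\Gamma_i$ and the sequences $c_i^k$ and
$v_i^{k+1}$ are bounded. So Eq.~(\ref{eq:minorant}) gives a constant $\Lambda$
with
\[
 F_i(y)\leq F_i(u)+\Lambda\|u-y\|
\]
for all $u\in\Gamma_i$ and $y\in\{x_i^k:k\geq1\}$. Lower semicontinuity extends
this to all $y\in\Gamma_i$. The choice $u=x_i^1$ shows that $F_i$ is finite on
$\Gamma_i$, and exchanging $u$ and $y$ shows that it is Lipschitz there.
Finally, $H$ and $C$ are Lipschitz on $K$ by Proposition~\ref{prop:facts}(ii).
\end{proof}

\subsection{Subgradient estimates and cluster points}
The same inequality supplies the subgradients. Let $L$ be a Lipschitz constant
of $\nabla f$ on $K$, which exists by Proposition~\ref{prop:facts}(ii).

\begin{theorem}[Subgradient bound]\label{thm:sub}
Property~\ref{main}(iii) holds with $p^k=\nabla f(x^k)+v^k$ and
$\rho_b=\sqrt NL+\bar c$.
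\end{theorem}
\begin{proof}
Sum Eq.~(\ref{eq:minorant}) over $i$ and add the first-order expansion of $f$ at
$x^{k+1}$. This shows that $p^{k+1}\in\widehat\partial\Phi(x^{k+1})$. Its $i$th
block is
\[
 \nabla_if(x^{k+1})-\nabla_if(x^{k,i-1})-c_i^k\Delta_i^k ,
\]
and $\|x^{k+1}-x^{k,i-1}\|\leq d_k$. Thus $\|p^{k+1}\|\leq\rho_bd_k$, which tends
to zero by Property~\ref{main}(i). The cluster set of a bounded sequence is
nonempty and compact. For $\bar x\in\Omega$, Theorem~\ref{thm:lip} gives
$\Phi(\bar x)=\ell$, and then $0\in\partial\Phi(\bar x)$ by
Definition~\ref{def:sub}.
\end{proof}

\subsection{Finite length, global convergence and total variation}
Fix one cluster point $x^*$. Since $0\in\partial\Phi(x^*)$, we may take $V$,
$\eta$ and $\varphi$ as in Definition~\ref{def:KL} at $x^*$. For all $k\geq1$
large enough that $r_k<\eta$, define
\[
 R_k=d_{k-1}+\frac{\rho_b}{\rho}\varphi(r_k),\qquad
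 B_k=\{x:\|x-x^k\|\leq R_k\}.
\]
The radii $R_k$ tend to zero, because $d_k$ and $r_k$ do.

\begin{theorem}[Nested balls]\label{thm:balls}
There is $m$ such that $V\supseteq B_m\supseteq B_{m+1}\supseteq\cdots$ and
\begin{equation}
 \|x^k-x^*\|\leq R_k,\qquad \sum_{j\geq k}d_j\leq R_k,\qquad
 r_k\leq\rho_bd_{k-1}\varphi(r_k)\qquad(k\geq m).
 \label{eq:tails}
\end{equation}
Moreover, Property~\ref{main}(iv)--(v) holds.
\end{theorem}
\begin{proof}
Suppose that $B_k\subseteq V$. Then
\begin{equation}
 r_k-t\leq\rho_bd_{k-1}\big(\varphi(r_k)-\varphi(t)\big)
 \qquad(0\leq t\leq r_k).
 \label{eq:secant}
\end{equation}
Indeed, both sides vanish if $r_k=0$. Otherwise the KL inequality gives
$1\leq\rho_bd_{k-1}\varphi'(r_k)$, and concavity gives
$\varphi'(r_k)(r_k-t)\leq\varphi(r_k)-\varphi(t)$. Take $t=r_{k+1}$, and use
$\rho d_k^2\leq r_k-r_{k+1}$ and $2\sqrt{ab}\leq a+b$. We obtain
\[
 2d_k\leq d_{k-1}+\frac{\rho_b}{\rho}\big(\varphi(r_k)-\varphi(r_{k+1})\big),
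 \qquad\text{that is,}\qquad d_k\leq R_k-R_{k+1}.
\]
The center moves by no more than the radius shrinks, so
$B_{k+1}\subseteq B_k\subseteq V$.

Since $x^*$ is a cluster point and $R_k\to0$, some $B_m$ lies in $V$, and the
balls are nested from then on. For $k\geq m$, the closed ball $B_k$ contains all
later iterates and hence contains $x^*$. This is the first bound in
Eq.~(\ref{eq:tails}). The second follows by summing $d_j\leq R_j-R_{j+1}$, and
the third is Eq.~(\ref{eq:secant}) with $t=0$.

These bounds give $x^k\to x^*$, $\sum_kd_k<\infty$ and $\sum_kr_k<\infty$, in
that order. As $r_k$ is nonincreasing, Proposition~\ref{prop:facts}(iii) gives
$r_k=o(k^{-1})$, which completes (iv). A Lipschitz function preserves limits and
finite length, so (v) follows from Theorem~\ref{thm:lip}.
\end{proof}

\subsection{Effective and full criticality of the original objective}
\label{sec:critical}
It remains to pass from subgradients of $\Phi$ to subgradients of $J$, which we
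do as in \cite{Yang}.

\begin{theorem}[Original criticality]\label{thm:critical}
Let $x$ be an intermediate iterate or $x^*$, and let $p\in\partial\Phi(x)$. Then
$p-\nabla C(x)\in\partial J(x)$ and $\reff(x)\leq\|p\|$. Under
Eq.~(\ref{eq:orth}),
\begin{equation}
 \dist(0,\partial J(x))^2+\|\nabla C(x)\|^2\leq\|p\|^2 .
 \label{eq:pyth}
\end{equation}
Moreover, Property~\ref{main}(vi) holds.
\end{theorem}
\begin{proof}
The inclusion is Proposition~\ref{prop:facts}(i). By (C4),
$\langle p-\nabla C(x),w\rangle=\langle p,w\rangle$ for all $w\in\Qeff(x)$, so
$\reff(x)\leq\|p\|$. Under Eq.~(\ref{eq:orth}), $p$ is the sum of the orthogonal
vectors $p-\nabla C(x)$ and $\nabla C(x)$, which gives Eq.~(\ref{eq:pyth}). To
obtain (vi), apply these facts to $(x,p)=(x^*,0)$ and to $(x,p)=(x^k,p^k)$, and
note that $\sum_{k\geq1}\|p^k\|\leq\rho_b\sum_kd_k<\infty$.
\end{proof}

The proof of Property~\ref{main} is now complete.

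\begin{remark}[Intermediate iterates]
The path through all $x^{k,i}$ has length at most $\sqrt N\sum_kd_k$. For
$k\geq1$, repeat the proof of Theorem~\ref{thm:sub} at $x^{k,i}$, using the most
recent instance of Eq.~(\ref{eq:minorant}) in each block. Every gradient
involved was evaluated within distance $d_{k-1}+d_k$ of $x^{k,i}$, so
$\widehat\partial\Phi(x^{k,i})$ has an element of norm at most
$\rho_b(d_{k-1}+d_k)$. By Theorems~\ref{thm:lip} and~\ref{thm:critical}, the
sums in (v) and (vi) remain finite when these iterates are included.
\end{remark}

\subsection{Convergence rates}
We now recover the rates in \cite[Theorems~11--12 and Corollary~3]{Yang} and
strengthen those that assume scale orthogonality. In that case $\nabla C$ is of
the order of the last step, so $C$ changes only to second order.

\begin{theorem}[Original error under scale orthogonality]\label{thm:gap}
Under Eq.~(\ref{eq:orth}), there is a constant $\kappa$ such that, for all large
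$k$,
\[
 |J(x^k)-J(x^*)|\leq\sum_{j\geq k}|J(x^{j+1})-J(x^j)|\leq(1+\kappa)r_k .
\]
In particular, the errors $|J(x^k)-J(x^*)|$ are summable and are $o(k^{-1})$.
\end{theorem}
\begin{proof}
The map $\nabla C=\nabla f-\nabla H$ has a Lipschitz constant $L'$ on a ball in
$U$ centered at $x^*$. By Eq.~(\ref{eq:pyth}),
$\|\nabla C(x^{j+1})\|\leq\rho_bd_j$. For large $j$, expansion of $C$ at
$x^{j+1}$ therefore gives
\[
 |C(x^j)-C(x^{j+1})|\leq(\rho_b+L'/2)d_j^2\leq\kappa(r_j-r_{j+1}),
 \qquad\kappa=\frac{\rho_b+L'/2}{\rho}.
\]
Use $J=\Phi-C$, sum over $j\geq k$, and apply Property~\ref{main}(iv)--(v).
\end{proof}

\begin{theorem}[Rates of the objectives and variables]\label{thm:rates}
Suppose that $\varphi(t)=\frac{c_{\mathrm{KL}}}{\theta}t^\theta$ is a
desingularizing function at $x^*$, with $c_{\mathrm{KL}}>0$ and $0<\theta\leq1$.
Put
\[
 e_k=\|x^k-x^*\|+|J(x^k)-J(x^*)|+\sum_i|F_i(x_i^k)-F_i(x_i^*)| .
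\]

(i) If $\theta=1$, then $x^k$ is eventually constant.

(ii) If $\frac12\leq\theta<1$, then $r_k=O(q^k)$ and $e_k=O(q^{k/2})$ for some
$q\in(0,1)$.

(iii) If $0<\theta<\frac12$, then $r_k=O(k^{-1/(1-2\theta)})$ and
$e_k=O(k^{-\theta/(1-2\theta)})$.

\noindent Under Eq.~(\ref{eq:orth}), the error $|J(x^k)-J(x^*)|$ obeys the bound
stated for $r_k$.
\end{theorem}
\begin{proof}
If some $r_k$ is zero, the sequence is constant from then on by
Property~\ref{main}(i). Otherwise, square the last bound in
Eq.~(\ref{eq:tails}) and use $\rho d_{k-1}^2\leq r_{k-1}-r_k$. For some $a>0$,
\begin{equation}
 a\,r_k^{2-2\theta}\leq r_{k-1}-r_k\qquad(k\geq m).
 \label{eq:rec}
\end{equation}
For $\theta=1$ this contradicts $r_k\to0$. For $\frac12\leq\theta<1$ it gives
$r_k\leq r_{k-1}/(1+a)$ once $r_k\leq1$. For $\theta<\frac12$, put
$\gamma=1-2\theta$ and $s_k=kr_k^\gamma$. Whenever $k>m$ and $s_k>s_{k-1}$,
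Eq.~(\ref{eq:rec}) yields
\[
 a\,s_k\leq k\Big(\frac{r_{k-1}}{r_k}-1\Big)
 \leq k\Big(\Big(\frac{k}{k-1}\Big)^{1/\gamma}-1\Big).
\]
The right side tends to $1/\gamma$, so $s_k\leq\max\{s_{k-1},A\}$ for a constant
$A$ and all $k>m$. Thus $s_k$ is bounded, which is the stated rate of $r_k$.

Theorem~\ref{thm:lip} and Eq.~(\ref{eq:tails}) give $e_k=O(R_k)$, and
$R_k=O(r_{k-1}^{1/2}+r_k^\theta)$. This proves the rates of $e_k$. The last
assertion follows from Theorem~\ref{thm:gap}.
\end{proof}

\begin{remark}[Optimality]
The exponent $1/(1-2\theta)$ for $J$ cannot be increased. Take $N=1$,
$F_1=C=0$ and $H(x)=|x|^b$ on $\R$, where $b=1/\theta>2$. Then
Eq.~(\ref{eq:orth}) holds with $\mathcal S=\{0\}$, and $t^\theta$ is a
desingularizing function at $0$. With $x^0=1$ and a large constant coefficient
$c$, the iterates $x^{k+1}=x^k-(b/c)(x^k)^{b-1}$ decrease to $0$, and
$(x^{k+1})^{2-b}-(x^k)^{2-b}\to b(b-2)/c$. Hence $J(x^k)$ has exact order
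$k^{-b/(b-2)}=k^{-1/(1-2\theta)}$.
\end{remark}

\begin{corollary}[Rates of the stationarity residuals]
Let $j_k$ minimize $\|p^j\|$ over $1\leq j\leq k$. Then
\[
 \|p^{j_k}\|^2\leq\frac{\rho_b^2r_0}{\rho k},\qquad \|p^{j_k}\|=o(k^{-1}).
\]
The same bounds hold for $\reff(x^{j_k})$ and, under Eq.~(\ref{eq:orth}), for
$\dist(0,\partial J(x^{j_k}))$ and $\|\nabla C(x^{j_k})\|$.
\end{corollary}
\begin{proof}
Property~\ref{main}(i) and (iii) give
$\sum_{j\geq1}\|p^j\|^2\leq\rho_b^2r_0/\rho$, and hence the first bound. The
second is Proposition~\ref{prop:facts}(iii) applied to $\|p^j\|$.
Theorem~\ref{thm:critical} transfers both to the other quantities.
\end{proof}

\section{Conclusion}
We proved the convergence theorem for CBPL from the standard decrease and
subgradient estimates and two further facts. The block functions are Lipschitz
along the iterates, and the KL inequality at one cluster point places the
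iterates in nested balls. Under scale orthogonality, the error of the original
objective is bounded by a multiple of the controlled gap. This yields a
last-iterate $o(k^{-1})$ bound without homogeneity, together with the optimal
sublinear exponent.

\end{document}
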